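\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,geometry,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\trans}{^{\top}}
\newcommand{\tx}{\tilde x}
\newcommand{\dK}{d_{\rm K}}

\title{Panel Quantile Regression with Lagged Outcomes,\\ Time-Varying Laws and Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

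\begin{document}
\maketitle

\begin{abstract}
We derive the incidental parameter bias and the large-$n$, large-$T$
distribution of the unsmoothed fixed-effects quantile regression estimator in
panels that may be dynamic and non-stationary. The result contains the theorem
of \citet{CW} for serially dependent panels. It removes their local limit
condition on counts of errors, it needs neither stationarity nor bounded
regressors, and it admits lagged outcomes. In a class of nonlinear dynamic
models in which the effect of a shock decays like $k^{-\kappa}$ at lag $k$, the
bias is of order $T^{-1}$ for every $\kappa>1$, and this threshold is sharp. For
$1/2<\kappa<1$, the same bias formula remains valid, but its order becomes
$T^{1-2\kappa}$ and the half-panel jackknife fails. Under short memory, a
jackknife that allocates blocks of periods at random gives valid inference
however the law of the data changes over time.
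\end{abstract}

\section{Introduction}

The fixed-effects quantile regression (FEQR) model of \citet{K04} combines the
regression quantiles of \citet{KB78} with one intercept per individual. It is
meant for long panels, and such panels often have three features: past outcomes
appear among the regressors, distributions change over the sample, and shocks
die out slowly.

Estimating $n$ intercepts from $T$ observations each creates an incidental
parameter problem \citep{NS48}. In smooth models, it takes the form of a bias of
order $T^{-1}$ \citep{N81,HN04}, which the split-panel jackknife removes
\citep{DJ15}. For FEQR, \citet{KGM12} and \citet{GGV20} obtain centred normal
limits under conditions that force $n/T\to0$, as do \citet{GHL26} for a smoothed
GMM estimator. \citet{GK16} cover dynamic panels with $n$ and $T$ of the same
order, but they smooth the criterion. The bias of the unsmoothed estimator was
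found by \citet{AHW} and \citet{CW}, and \citet{CGWW} add time effects.

Of these last three papers, only \citet{CW} allow serial dependence. Their
Theorem~5.3, which is to our knowledge the strongest result of its kind, gives a
biased normal approximation when $n/T$ is bounded. It has four restrictions.
The data must be stationary, with bounded regressors. The current error must
have a smooth density given the observations of all other periods, which rules
out lagged outcomes. The number of errors below a level must satisfy a
conditional local limit bound, their Assumption~8(d), which they verify only for
independent data and for one 1-dependent model. Finally, dependence must decay
quickly: for a linear process with coefficients of order $k^{-\kappa}$, they need
$\kappa>19$. They list dynamic panels and time-varying laws as open problems.

This paper makes three contributions. First, Theorem~\ref{thm:main} obtains the
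same normal approximation without stationarity, bounded regressors or any local
limit bound, under a smoothness condition that lagged outcomes satisfy. Its
assumptions follow from theirs even when their Assumption~8(d) is deleted
(Proposition~\ref{prop:CW}), so that condition is redundant. Second,
Theorem~\ref{thm:dyn} gives primitive conditions, which cover quantile
autoregressions and linear processes with moments of all orders. Under them, the
$T^{-1}$ theory holds for every $\kappa>1$, and the bias formula extends to long
memory, $1/2<\kappa<1$, where its order is $T^{1-2\kappa}$.
Proposition~\ref{prop:sharp} shows that this order is attained, so the threshold
$\kappa=1$ cannot be lowered. Third, we give a jackknife and a covariance
estimator that are valid under time-varying laws, where contiguous half-panels
can fail. Table~\ref{tab:lit} sets these results beside earlier ones.

\begin{table}[t]
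\centering\small
\caption{Biased normal approximations for the unsmoothed estimator}
\label{tab:lit}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.27\textwidth}
>{\raggedright\arraybackslash}p{0.31\textwidth}ccc@{}}
\toprule
Result & Law over time & Lagged $y$ & Decay & Growth\\
\midrule
\citet{AHW}; \citet[Thm.~3.1]{CW} & i.i.d. & no & -- & $n=o(T^3)$\\
\citet[Thm.~5.3]{CW} & stationary, local limit bound & no & $\kappa>19$ & $n=O(T)$\\
Theorems~\ref{thm:main}, \ref{thm:dyn}(i) & may vary & yes & $\kappa>1$ & $n=O(T)$\\
Theorem~\ref{thm:dyn}(ii) & may vary & yes & $\frac12<\kappa<1$ & $n=O(T^{2\kappa-1})$\\
\bottomrule
\end{tabular}

\smallskip
\footnotesize Each row has its own density and moment conditions.
\end{table}

The reduction to a profiled rank score and the use of convexity follow
\citet{CW} and \citet{AHW}, and our bias is the finite-$T$ version of the
formula of \citet{CW}. Splitting an empirical process into a martingale and a
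smooth predictable part is the method of \citet{Wu05a}. What is new is the
computation of the mean score. We smooth twice inside the proof, first in the
level of the residuals and then in their ranks, and each step changes the mean
by $o(T^{-1})$. The probability that a count takes a particular value is then
never needed (Remark~\ref{rem:outline}). We do not extend the range $n=o(T^3)$
that is known for i.i.d.\ data.

Section~\ref{sec:model} introduces the setting, Section~\ref{sec:theory} states
the main theorem, and Section~\ref{sec:inference} deals with inference.
Section~\ref{sec:dyn} treats dynamic models and long memory, and
Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\subsection*{Notation}

We write $\norm\cdot$ for the Euclidean norm, $\norm X_r=(\E\norm X^r)^{1/r}$,
$|A|$ for Lebesgue measure and $\dK$ for the supremum distance between
distribution functions. The standard normal distribution function and density
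are $\Phi$ and $\phi$. Limits are along sequences with $n,T\to\infty$, and the
law of the data may depend on $(n,T)$. The constants $c,C,C_r\in(0,\infty)$ may
change from line to line. They, and all constants in the assumptions, do not
depend on $i$, $t$, $n$ or $T$.

\section{Model, Estimator and Assumptions}\label{sec:model}

\subsection{Model and Estimator}

For a fixed $\tau\in(0,1)$, regressors $x_{it}\in\R^p$, $i\le n$ and
$1\le t\le T$, the model is
\begin{equation}\label{eq:model}
 y_{it}=\alpha_{i0}+x_{it}\trans\beta_0+u_{it},\qquad
 \Prb(u_{it}\le0\mid x_{it})=\tau .
\end{equation}
Put $\psi(u)=\tau-\ind(u\le0)$ and $\rho_\tau(u)=u\psi(u)$. The FEQR estimator
$\widehat\beta$ is the slope part of any measurable minimiser of
$\sum_{i,t}\rho_\tau(y_{it}-\alpha_i-x_{it}\trans\beta)$.

For $d=\beta-\beta_0$ and $v\in\R$, let
\[
 \tx_{it}=(1,x_{it}\trans)\trans,\qquad R_{it}(d)=u_{it}-x_{it}\trans d,\qquad
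 I_{it}(v,d)=\ind\{R_{it}(d)\le v\}.
\]
Rank the residuals of individual $i$, breaking ties by $t$, and give the one of
rank $k+1$ the weight $w_{it}(d)=\varphi(k)$, where
$\varphi(k)=\min\{1,\max(0,T\tau-k)\}$. The weights sum to $T\tau$. The profiled
score is
\[
 S_i(d)=\frac1T\sum_{t=1}^Tx_{it}\{\tau-w_{it}(d)\}.
\]

\subsection{Assumptions}

\begin{assumption}[Sampling]\label{a:samp}
Individuals are independent, \eqref{eq:model} holds, and
$\norm{x_{it}}_r\le C_r$ for every $r<\infty$. For each $i$ there are
$\sigma$-fields $\F_{i,t-1}\subseteq\G_{it}\subseteq\F_{it}$, $t\in\mathbb Z$,
with $\bigcap_t\F_{it}$ trivial, such that $x_{it}$ is $\G_{it}$-measurable and
$u_{it}$ is $\F_{it}$-measurable.
\end{assumption}

\begin{assumption}[Error densities]\label{a:dens}
There is $\epsilon_0>0$ such that:
\begin{enumerate}[label=(\alph*)]
\item given $\G_{it}$, the error $u_{it}$ has a density $f_{it}(u)$ on
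$|u|\le\epsilon_0(1+\norm{x_{it}})$ that is bounded by $C$ and $C$-Lipschitz;
\item $\E f_{it}(0)\ge c$, and $g_{it}(v)=\E\{\tx_{it}f_{it}(v)\}$ satisfies
$g_{it}(v)=g_{it}(0)+v\dot g_{it}+o(|v|)$ uniformly as $v\to0$, for some vectors
$\dot g_{it}$;
\item for $|v|,\norm d\le\epsilon_0$ and every $G:\{0,1\}^{T-1}\to[-1,1]$, the
measure
\[
 A\mapsto\E\bigl[\tx_{it}\,G\{(I_{is}(v,d))_{s\ne t}\}\,\ind\{R_{it}(d)\in A\}\bigr]
\]
has a $C$-Lipschitz density on $[-\epsilon_0,\epsilon_0]$.
\end{enumerate}
\end{assumption}

Let $\mathcal P_{ik}=\E(\cdot\mid\F_{ik})-\E(\cdot\mid\F_{i,k-1})$.

\begin{assumption}[Short memory]\label{a:dep}
There are $\lambda>0$, $q>6+8/\lambda$ and a summable sequence $(\theta_k)$ such
that, for $|v|,\norm d\le\epsilon_0$:
\begin{enumerate}[label=(\alph*)]
\item $\norm{\mathcal P_{i,t-k}\{\tx_{it}\psi(u_{it})\}}_q
+\norm{\mathcal P_{i,t-k}\{\tx_{it}f_{it}(v)\}}_q\le\theta_k$ for $k\ge0$;
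\item for $m\ge1$ and Borel sets $A\subseteq[-\epsilon_0,\epsilon_0]$,
\[
 \bigl|\E[\ind\{R_{it}(d)\in A\}\{\Upsilon-\E(\Upsilon\mid\G_{it})\}]\bigr|
 \le C|A|m^{-\lambda}
\]
whenever $\Upsilon$ is a $\G_{it}$-measurable random function, evaluated at
$(I_{is}(v,d))_{t+m\le s\le T}$, that vanishes at the origin and changes by at
most $1+\norm{x_{it}}$ when one argument is switched.
\end{enumerate}
\end{assumption}

Define $a_i\ge c$, $\gamma_i$ and the $p\times(p+1)$ matrix $D_i$ by
\[
 a_i(1,\gamma_i\trans)\trans=\frac1T\sum_tg_{it}(0),\qquad
 z_{it}=x_{it}-\gamma_i=D_i\tx_{it},
\]
so that $\sum_tD_ig_{it}(0)=0$. Let
$\Gamma_i=T^{-1}\sum_t\E\{f_{it}(0)z_{it}z_{it}\trans\}$ and
$\Gamma_n=n^{-1}\sum_i\Gamma_i$.

\begin{assumption}[Non-degeneracy]\label{a:nondeg}
$\lambda_{\min}(\Gamma_n)\ge c$ for large $n$ and $T$.
\end{assumption}

These conditions involve no stationarity and no moments of the errors.
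Assumption~\ref{a:dens}(a) conditions only on the past and the current
regressor. It excludes the tied errors that produce a non-Gaussian limit in
\citet[Proposition~G.3]{CW}. Assumption~\ref{a:dens}(c) is what admits lagged
outcomes. The next regressor may reveal $u_{it}$ exactly, but the condition sees
other periods only through indicators, and a small change in $u_{it}$ is unlikely
to switch any of them. Assumption~\ref{a:dep}(a) is the summability condition of
\citet{H73} and \citet{Wu05b}. Assumption~\ref{a:dep}(b), a covariance bound in
the spirit of \citet{DL99}, limits the cumulative response to the current error
beyond lag $m$. Any polynomial decay of this response suffices if $q$ is large.

\subsection{Bias and Covariance}

For $s\ne t$, let $\mu_{its}$ be the value at zero of the continuous density of
$A\mapsto\E\{\tx_{it}\psi(u_{is})\ind(u_{it}\in A)\}$, which exists by
Assumption~\ref{a:dens}(c). Define
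\begin{equation}\label{eq:bias}
\begin{gathered}
 \Omega_{\psi,i}=\frac1T\Var\Bigl\{\sum_t\psi(u_{it})\Bigr\},\qquad
 c_i=\frac1T\sum_tD_i\dot g_{it},\qquad
 \zeta_i=\frac1{a_iT}\sum_t\sum_{s\ne t}D_i\mu_{its},\\
 b_i=-\frac{\Omega_{\psi,i}\,c_i}{2a_i^2}-\zeta_i,\qquad
 B_n=\Gamma_n^{-1}\frac1n\sum_ib_i,\qquad
 U_n=\frac1{nT}\sum_{i,t}z_{it}\psi(u_{it}),\\
 \Lambda_n=nT\Var(U_n),\qquad \Omega_n=\Gamma_n^{-1}\Lambda_n\Gamma_n^{-1}.
\end{gathered}
\end{equation}
The first part of $b_i$ comes from the variance of the fitted intercept. The
second comes from dependence between one period's regressor and the errors of
other periods.

\section{Asymptotic Theory}\label{sec:theory}

\begin{theorem}[Gaussian approximation]\label{thm:main}
Under Assumptions~\ref{a:samp}--\ref{a:nondeg}, $B_n=O(1)$ and, whatever the
relative growth of $n$ and $T$,
\begin{equation}\label{eq:exp}
 \widehat\beta-\beta_0=\Gamma_n^{-1}U_n+\frac{B_n}T+o_p\{(nT)^{-1/2}+T^{-1}\}.
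\end{equation}
If also $n/T=O(1)$ and $\lambda_{\min}(\Lambda_n)\ge c$, then
\begin{equation}\label{eq:gauss}
 \dK\bigl\{\sqrt{nT}(\widehat\beta-\beta_0),\,N(\sqrt{n/T}\,B_n,\Omega_n)\bigr\}\to0 .
\end{equation}
\end{theorem}

When $n/T\to\infty$, \eqref{eq:exp} still identifies the leading error, since
it gives $T(\widehat\beta-\beta_0)-B_n\to_p0$. The next result shows that no
generality has been lost relative to \citet{CW}.

\begin{proposition}[Stationary causal panels]\label{prop:CW}
Let individuals be independent, let \eqref{eq:model} hold, and suppose that, for
some $\epsilon_1>0$ and uniformly in $i$:
\begin{enumerate}[label=(\roman*)]
\item $W_{it}=(x_{it}\trans,u_{it})\trans=H_i(\ldots,\eta_{i,t-1},\eta_{it})$
with i.i.d.\ innovations, and $\norm{x_{it}}\le M$;
\item the density $f_i(u\mid x)$ of $u_{i0}$ given $x_{i0}=x$ is bounded, its
derivative is bounded and uniformly equicontinuous on $|u|<\epsilon_1$, and
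$\E f_i(0\mid x_{i0})\ge c$;
\item $\E\norm{W_{ik}-W_{ik}^*}^\varsigma\le Ck^{-\nu}$ for some
$\varsigma\in(0,1]$ and $\nu>9(1+\varsigma)$, where $W_{ik}^*$ is computed with
independent copies of all innovations up to time zero;
\item given $x_{i0}$ and finitely many $W_{is}$, $s\ne0$, the error $u_{i0}$ has
a density on $|u|<\epsilon_1$ that is bounded by $C$ and $C$-Lipschitz.
\end{enumerate}
Then Assumptions~\ref{a:samp}--\ref{a:dep} hold with $q=9$ and $\lambda=3$.
\end{proposition}

\begin{remark}[Comparison with the stationary theory]
Conditions (i), (ii) and (iv) are hypotheses of \citet[Theorem~5.3]{CW}, and
(iii) follows from their Assumption~8(a) by their Lemma~F.1. In their setting,
$\Omega_{\psi,i}$, $\zeta_i$ and $\Lambda_n$ are Ces\`aro means of their series,
which converge absolutely and uniformly by their Lemma~F.3. Hence $B_n$ and
$\Omega_n$ differ by $o(1)$ from their $B_n^{\rm dep}$ and $\Omega_n^{\rm dep}$.
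Theorems~\ref{thm:main} and~\ref{thm:spj} therefore give all of their theorem
without their Assumption~8(d). \hfill$\lozenge$
\end{remark}

\begin{remark}[Outline of the argument]\label{rem:outline}
Drop $i$ and let $N(v)$ count the residuals that are at most $v$. We need the
mean of $Y=\sum_tz_t\{w_t-\ind(R_t\le0)\}$ up to $o(1)$, although $Y$ fluctuates
at order $T^{1/4}$. Assumption~\ref{a:dens}(c) lets us spread each residual over
a window of width $h$, slightly below $T^{-1/2}$, at no cost in expectation.
This replaces $Y$ by $\int[\varphi\{N(v)\}-\ind(v<0)]Z(v)\,dv$ for a smooth
process $Z$. Because $Z$ is smooth, $\varphi$ can next be smoothed over $J$
ranks, with $J$ slightly below $Th$, at a negligible pathwise cost. The result is
a smooth function of the count at scale nearly $T^{1/2}$. Removing a short block
of periods and making a Taylor expansion, as in \citet{S72}, then gives the mean.
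\hfill$\lozenge$
\end{remark}

\section{Bias Correction and Inference}\label{sec:inference}

\subsection{Split-Panel Jackknife}

Let $\mathcal T_1,\mathcal T_2$ partition the periods, with sizes $T_1,T_2$, and
let $\widehat\beta^{(j)}$ be the FEQR estimator on $\mathcal T_j$. The jackknife
of \citet{DJ15} is
\[
 \widehat\beta_{\rm SPJ}=2\widehat\beta-\frac{T_1}T\widehat\beta^{(1)}-\frac{T_2}T\widehat\beta^{(2)}.
\]
For a \emph{random block split}, cut the periods into $2k_T$ consecutive blocks
whose lengths differ by at most one, where $k_T\to\infty$ and $k_T/T\to0$. Group
the blocks into $k_T$ adjacent pairs. In each pair, a fair coin sends one block
to $\mathcal T_1$ and the other to $\mathcal T_2$. The coins are independent of
each other and of the data. \citet{CGWW} randomise over individuals to balance
cross-sectional heterogeneity. Here the coins balance heterogeneity over time,
and the blocks preserve the serial dependence.

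\begin{theorem}[Split-panel jackknife]\label{thm:spj}
Let Assumptions~\ref{a:samp}--\ref{a:nondeg} hold, with $n/T=O(1)$ and
$\lambda_{\min}(\Lambda_n)\ge c$. Suppose that either (i) the split is a random
block split, or (ii) each $(x_{it},u_{it})_t$ is stationary and
$\mathcal T_1=\{1,\ldots,T_1\}$, with $T_1/T$ converging to a limit in $(0,1)$.
Then
\[
 \widehat\beta_{\rm SPJ}-\beta_0=\Gamma_n^{-1}U_n+o_p\{(nT)^{-1/2}\},\qquad
 \dK\{\sqrt{nT}(\widehat\beta_{\rm SPJ}-\beta_0),N(0,\Omega_n)\}\to0 .
\]
\end{theorem}

\begin{remark}[Choice of the split]
Stationarity cannot be dropped in (ii). Take an i.i.d.\ design with bias
coefficient $B\ne0$ and triple the errors of the last $T/2$ periods. In the full
panel, $a_i$ and $\Gamma_n$ are multiplied by $2/3$ and $c_i$ by $5/9$, so
$B_n=15B/8$. The two halves have coefficients $B$ and $3B$. The contiguous
jackknife thus keeps the bias $-B/(4T)$. \hfill$\lozenge$
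\end{remark}

\subsection{Covariance Estimation}

The score $\widehat S_i(\beta)=S_i(\beta-\beta_0)$ can be computed from the data.
We cluster by individual \citep{A87} and estimate $\Gamma_n$ by numerical
differentiation \citep{NM94}. With coordinate vectors $\mathbf e_j$ and a step
$\ell>0$, let
\[
 \widehat\Lambda=\frac Tn\sum_i\widehat S_i(\widehat\beta)\widehat S_i(\widehat\beta)\trans,\qquad
 \widehat\Gamma\mathbf e_j=\frac1{2n\ell}\sum_i
 \{\widehat S_i(\widehat\beta-\ell\mathbf e_j)-\widehat S_i(\widehat\beta+\ell\mathbf e_j)\},
\]
and $\widehat\Omega=\widehat\Gamma^{-1}\widehat\Lambda(\widehat\Gamma^{-1})\trans$.

\begin{proposition}[Covariance estimation]\label{prop:cov}
Under the conditions of Theorem~\ref{thm:spj}, if $\sqrt T\ell\to0$ and
$\sqrt{nT}\ell\to\infty$, then $\widehat\Omega-\Omega_n\to_p0$. Hence
$\sqrt{nT}\,v\trans(\widehat\beta_{\rm SPJ}-\beta_0)/(v\trans\widehat\Omega v)^{1/2}
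\Rightarrow N(0,1)$ for each fixed $v\ne0$ in $\R^p$.
\end{proposition}

\section{Dynamic Panels and Long Memory}\label{sec:dyn}

\subsection{Framework}

Let the scalar shocks $\varepsilon_{it}$ and the vector shocks $\xi_{it}$,
$t\in\mathbb Z$, all be mutually independent, not necessarily with identical
laws, and put $\eta_{it}=(\varepsilon_{it},\xi_{it})$. For $1\le t\le T$, let the
state $V_{it}$ be a measurable function of
$(\xi_{it},\eta_{i,t-1},\eta_{i,t-2},\ldots)$ with values in a Euclidean set
$\mathcal V$. It contains $x_{it}$ as a subvector and need not be Markov.

\begin{assumption}[Dynamic panels]\label{a:dyn}
The errors are $u_{it}=\mathsf u_{it}(V_{it},\varepsilon_{it})$,
\eqref{eq:model} holds, and:
\begin{enumerate}[label=(\alph*)]
\item $\norm{V_{it}}_r+\norm{u_{it}}_r+\norm{\eta_{it}}_r\le C_r$ for all $r$, and
$\varepsilon_{it}$ lies in a closed interval, possibly unbounded, on which each
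$\mathsf u_{it}(V,\cdot)$ is continuous with difference quotients at least $c$.
\item $F_{it}(u\mid V)=\Prb\{\mathsf u_{it}(V,\varepsilon_{it})\le u\}$ is
$C$-Lipschitz on $\R\times\mathcal V$. Its density $f_{it}(u\mid V)$ is
$C$-Lipschitz in $u$ for $|u|\le\epsilon_0(1+\norm x)$, both $f_{it}$ and
$\partial_uf_{it}$ are $C$-Lipschitz on $[-\epsilon_0,\epsilon_0]\times\mathcal V$,
and $\E f_{it}(0\mid V_{it})\ge c$.
\item For $k<t$ there is a random variable $L_{itk}$ such that setting $\eta_{ik}$
to any two values $\eta,\eta'$ gives values of $V_{it}$ at distance at most
$L_{itk}(1+\norm\eta+\norm{\eta'})\norm{\eta-\eta'}$. Either
\begin{itemize}[leftmargin=3em]
\item[(G)] $\norm{L_{itk}}_2\le Ce^{-c(t-k)}$, or
\item[(P$_\kappa$)] $\norm{L_{itk}}_r\le C_r(t-k)^{-\kappa}$ for all $r$.
\end{itemize}
\end{enumerate}
\end{assumption}

We give three examples, dropping $i$. The first is the quantile autoregression
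$y_t=\vartheta_0(\varepsilon_t)+\vartheta_1(\varepsilon_t)y_{t-1}$ of
\citet{KX06}, with $\varepsilon_t$ uniform on $[0,1]$. Suppose that the
$\vartheta_j$ have three bounded derivatives, that $\sup|\vartheta_1|<1$, and that
$\vartheta_0'+\vartheta_1'y\ge c$ for $y$ in a bounded invariant interval. Then
(G) holds with $V_t=y_{t-1}$ and $L_{tk}=C(\sup|\vartheta_1|)^{t-k-1}$.

The second is $y_t=\alpha+\beta_0y_{t-1}+s_t(y_{t-1})\varepsilon_t$, with bounded
$\alpha$ and $y_0$ and normal shocks whose $\tau$-quantile is zero. The
$l$-Lipschitz functions $s_t:\R\to[c,C]$ may change arbitrarily with $t$. Here
$L_{tk}=C\prod_{k<j<t}(|\beta_0|+l|\varepsilon_j|)$, and (G) holds if
$\E(|\beta_0|+l|\varepsilon_t|)^2<1$.

The third has $u_t=s(x_t)(e_t-e^\circ)$ with a Lipschitz $s:\R^p\to[c,C]$. Here
$x_t$ is a linear process in the $\xi$'s, $e_t=\sum_j\varpi_j\varepsilon_{t-j}$ is
Gaussian with $\varpi_0>0$ and $\tau$-quantile $e^\circ$, and all coefficients are
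$O(j^{-\kappa})$ with $\kappa>1/2$. Then (P$_\kappa$) holds with
$V_t=(x_t,s(x_t),s(x_t)(e_t-\varpi_0\varepsilon_t-e^\circ))$.

\subsection{Bias and Gaussian Approximation}

\begin{theorem}[Dynamic panels]\label{thm:dyn}
Let Assumptions~\ref{a:nondeg} and~\ref{a:dyn} hold.
\begin{enumerate}[label=(\roman*)]
\item Under (G), or (P$_\kappa$) with $\kappa>1$,
Assumptions~\ref{a:samp}--\ref{a:dep} hold. Hence Theorems~\ref{thm:main}
and~\ref{thm:spj} and Proposition~\ref{prop:cov} apply.
\item Under (P$_\kappa$) with $1/2<\kappa<1$, put $\sigma=T^{1/2-\kappa}$. The
quantities in \eqref{eq:bias} are well defined, $B_n/T=O(\sigma^2)$ and
\[
 \widehat\beta-\beta_0=\Gamma_n^{-1}U_n+\frac{B_n}T+o_p(\sigma n^{-1/2}+\sigma^2).
\]
If also $n\sigma^2=O(1)$ and $\lambda_{\min}(\Lambda_n)\ge cT\sigma^2$, then
\eqref{eq:gauss} holds.
\end{enumerate}
\end{theorem}

\begin{corollary}[Autoregression]\label{cor:ar}
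Let $y_{it}=\alpha_{i0}+\beta_0y_{i,t-1}+u_{it}$ be stationary, with
$|\beta_0|<1$. Let the $u_{it}$ be i.i.d.\ with $\tau$-quantile zero, variance
$s^2$, all moments finite and a density $f$ such that $f(0)>0$ and $f,f',f''$ are
bounded. If $n/T\to\upsilon<\infty$, then
\[
 \sqrt{nT}(\widehat\beta-\beta_0)\Rightarrow
 N\Bigl(-\sqrt\upsilon\,(1+\beta_0)\frac{\E\rho_\tau(u_{it})}{f(0)s^2},\
 \frac{\tau(1-\tau)(1-\beta_0^2)}{f(0)^2s^2}\Bigr).
\]
\end{corollary}

With normal errors, $\E\rho_\tau(u_{it})=f(0)s^2$. The bias is then
$-(1+\beta_0)/T$ at every quantile, which is the leading bias of the within
estimator \citep{N81}.

The last result puts long memory into the design of \citet[Appendix~A]{CW}.

\begin{proposition}[The threshold is sharp]\label{prop:sharp}
Let $1/2<\kappa<1$ and $q_\tau=\Phi^{-1}(\tau)\ne0$. Let
$u_{it}=(1+x_{it})(e_{it}-q_\tau)$, where the $x_{it}$ are i.i.d.\
Bernoulli$(1/2)$ and $e_{it}=\sum_{j\ge0}\varpi_j\varepsilon_{i,t-j}$, with
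independent standard normal shocks, $\varpi_j=\varpi_0(1+j)^{-\kappa}>0$ and
$\sum_j\varpi_j^2=1$. Then Assumptions~\ref{a:nondeg} and~\ref{a:dyn} hold with
(P$_\kappa$). If $n=T$, then
\[
 T^{2\kappa-1}(\widehat\beta-\beta_0)\to_p-\tfrac49q_\tau v_\kappa,\qquad
 T^{2\kappa-1}(\widehat\beta_{\rm SPJ}-\beta_0)\to_p-\tfrac49q_\tau v_\kappa(2-2^{2\kappa-1}),
\]
where the jackknife uses contiguous halves and
$v_\kappa=\lim T^{2\kappa-1}\Var(T^{-1}\sum_te_{it})\in(0,\infty)$. Both errors
therefore diverge at the $\sqrt{nT}$ scale.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

One bias formula describes the unsmoothed FEQR estimator in static and dynamic
panels, under constant or changing laws, and under short or long memory. Under
short memory and bounded $n/T$, a random block jackknife with clustered standard
errors gives valid inference. We have not determined the exact order of the bias
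at $\kappa=1$, constructed a correction under long memory, or studied the choice
of block length in finite samples.

\appendix
\section*{Appendix}
\numberwithin{equation}{section}

\section{Proofs for Section~\ref{sec:theory}}\label{app:main}

We use three standard results. For martingale differences $X_t$ and $r\ge2$,
$\norm{\sum_tX_t}_r^2\le C_r\sum_t\norm{X_t}_r^2$ \citep{B73}. If $|X_t|\le b$, the
probability that $|\sum_tX_t|\ge y$ while the conditional variances sum to at most
$v$ is at most $2\exp\{-y^2/(2v+2by)\}$ \citep{F75}. Finally, suppose that convex
random functions equal
$-\theta\trans\Delta_n+\theta\trans\Gamma\theta/2+o_p(1)$ for each $\theta$, with
$\Delta_n=O_p(1)$ and $\Gamma$ positive definite. Then the remainder is uniform on
compact sets and every minimiser is $\Gamma^{-1}\Delta_n+o_p(1)$ \citep{HP93}.

The index $i$ is mostly dropped, and bounds are uniform in it. Since the
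regressors have bounded moments of all orders, there is $M_T=T^{o(1)}$ with
$M_T\ge(\log T)^2$ and $\Prb(\max_t\norm{x_t}>M_T)=O(T^{-r})$ for every $r$. We
write $O^*(y)$ for a term bounded in norm by $CM_T^Cy$.

To cover long memory later, let $\sigma=T^{H-1}$ with $H\in[1/2,1)$. Under
Assumption~\ref{a:dep}, $H=1/2$. Lemmas~\ref{lem:count} and~\ref{lem:pred} use
only Assumptions~\ref{a:samp} and~\ref{a:dens}(a),(b) and the bounds
\begin{equation}\label{eq:mom}
\begin{gathered}
 \Bigl\|\sum_t\tx_t\psi(u_t)\Bigr\|_q+\Bigl\|\sum_t\{\tx_tf_t(0)-g_t(0)\}\Bigr\|_q\le CT\sigma,\\
 \Bigl\|\sum_t[\tx_t\{f_t(v)-f_t(0)\}-g_t(v)+g_t(0)]\Bigr\|_2\le\omega(|v|)T\sigma,
\end{gathered}
\end{equation}
where $\omega(0+)=0$, $q>6$ and there is $\varrho_1$ with
$1/q<\varrho_1<(1-H)/2$. Put $\delta=\sigma T^{\varrho_1}$, and note that
$O^*\{\delta^2+(\delta/T)^{1/2}\}=o(\sigma)$.

Throughout, $d$ is deterministic, and statements are uniform over
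$\norm d\le\epsilon_{nT}\sigma$ for any given sequence $\epsilon_{nT}\to0$. Write
\begin{gather*}
 R_t=R_t(d),\quad N(v)=\sum_t\ind(R_t\le v),\quad N_{-t}(v)=N(v)-\ind(R_t\le v),\quad
 \bar\psi_d=\frac1T\sum_t\psi(R_t),\\
 Q(y)=\inf\{v:N(v)\ge y\},\qquad Q=Q(T\tau),\qquad Y=\sum_tz_t\{w_t(d)-\ind(R_t\le0)\}.
\end{gather*}
As the weights sum to $T\tau$, we have $TS(d)=\sum_tz_t\psi(R_t)-Y$.

For $s\ne t$, let $\chi_{ts}=\mu_{ts}-\E\{\tx_tf_t(0)\psi(u_s)\}$. It vanishes for
$s<t$, because $u_s$ is then $\G_t$-measurable. Hence $-b_i=\Pi+\Xi$, where
\begin{equation}\label{eq:split}
\begin{aligned}
 \Pi&=\frac{\Omega_\psi c_i}{2a^2}+\frac1{aT}\sum_{t,s}\E\{z_tf_t(0)\psi(u_s)\},\\
 \Xi&=\frac1{aT}\sum_t\Bigl[\sum_{s>t}D\chi_{ts}-\E\{z_tf_t(0)\psi(u_t)\}\Bigr].
\end{aligned}
\end{equation}
By \eqref{eq:mom} and the Cauchy--Schwarz inequality, $\norm\Pi\le CT\sigma^2$.

\subsection{Moments, Counts and the Predictable Part}

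\begin{lemma}[Moments and decay]\label{lem:mom}
Under Assumptions~\ref{a:samp}--\ref{a:dep}, \eqref{eq:mom} holds with
$\sigma=T^{-1/2}$, also for sums over any subset of the periods. Moreover,
$\sum_{s\ge t+m}\norm{\chi_{ts}}\le Cm^{-\lambda}$, and
\[
 \sum_{s:|s-t|\ge m}\bigl\{|\E\psi(u_t)\psi(u_s)|+\norm{\mu_{ts}}\bigr\},\qquad m\ge1,
\]
is uniformly bounded and tends to zero uniformly as $m\to\infty$.
\end{lemma}

\begin{proof}
Each centred summand $X_t$ in \eqref{eq:mom} equals
$\sum_{k\ge0}\mathcal P_{t-k}X_t$. Apply Burkholder's inequality for each $k$ and
sum over $k$. In the second line, the projections have $L^2$ norm at most
$C\min(|v|,\theta_k)$, so $\omega(v)=C\sum_k\min(v,\theta_k)$ works.

In Assumption~\ref{a:dep}(b), take $v=0$, $d=0$ and $A=[0,y]$, and let $\Upsilon$
be a coordinate of $\tx_t\sum_{s\ge t+m}\pm I_s(0,0)$ with arbitrary signs.
Dividing by $y$ and letting $y\downarrow0$ gives the bound on $\chi_{ts}$.
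Finally, by orthogonality of the projections, $\E\psi(u_t)\psi(u_s)$ and
$\E\{\tx_tf_t(0)\psi(u_s)\}$ have norm at most
$\sum_k\theta_k\theta_{k+|s-t|}$, which is summable in $s$.
\end{proof}

\begin{lemma}[Counts and the sample quantile]\label{lem:count}
For large $T$ there is an event $\Ev$ with $\Prb(\Ev^c)\le CT^{-q\varrho_1}$ on
which $\max_t\norm{x_t}\le M_T$, no two residuals coincide in
$[-\epsilon_0,\epsilon_0]$, $|Q(y)|\le\delta/2$ for $|y-T\tau|\le Ta\delta/8$, and
\begin{equation}\label{eq:count}
 \sum_t\tx_t\ind(v<R_t\le v+l)=Tla(1,\gamma\trans)\trans+O^*\{1+(Tl)^{1/2}+Tl\delta\}
\end{equation}
for all $(v,v+l]\subseteq[-2\delta,2\delta]$. Moreover,
$\norm{Q\ind_\Ev}_q\le C\sigma$, $\norm{Q\ind_\Ev-\bar\psi_0/a}_2=o(\sigma)$ and
\begin{equation}\label{eq:lin}
 \Bigl\|S(d)-\frac1T\sum_tz_t\psi(u_t)\Bigr\|_2=o(\sigma).
\end{equation}
\end{lemma}

\begin{proof}
Given $\G_t$, we have $\psi(R_t)\ne\psi(u_t)$ with probability at most
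$C\norm{x_t}\norm d$. Splitting into martingale differences and conditional means
gives $\norm{\bar\psi_d-\bar\psi_0}_q\le C(T^{-1/2}+\norm d)$, so that
$\norm{\bar\psi_d}_q\le C\sigma$, and
\begin{equation}\label{eq:shift}
 \Bigl\|\frac1T\sum_t\tx_t\{\psi(R_t)-\psi(u_t)\}\Bigr\|_2
 \le C\{(\norm d/T)^{1/2}+\norm d\}=o(\sigma).
\end{equation}
By Markov's inequality, $|\bar\psi_d|\le a\delta/4$ and
$\norm{\sum_t\{\tx_tf_t(0)-g_t(0)\}}\le T\delta$ outside an event of probability
$CT^{-q\varrho_1}$. Ties have probability zero by Assumption~\ref{a:dens}(a).

Let $A\subseteq[-3\delta,3\delta]$ be an interval of length $l$ with endpoints in
$T^{-1}\mathbb Z$. Freedman's inequality bounds each coordinate of
\[
 \sum_t\tx_t\ind(\norm{x_t}\le M_T)\{\ind(R_t\in A)-\Prb(R_t\in A\mid\G_t)\}
\]
by $M_T^2\{1+(Tl)^{1/2}\}$, except with probability $2e^{-cM_T}$. Let $\Ev$ be the
event that all these bounds hold, that there are no ties and that
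$\max_t\norm{x_t}\le M_T$. On $\Ev$,
$\sum_t\tx_t\Prb(R_t\in A\mid\G_t)=l\sum_t\tx_tf_t(0)+O^*(Tl\delta)$, which gives
\eqref{eq:count} on the grid. Each grid cell then holds $O^*(1)$ residuals, so
\eqref{eq:count} holds for all intervals.

Since $N(0)=T\tau-T\bar\psi_d$, \eqref{eq:count} yields
$\pm\{N(\pm\delta/2)-T\tau\}>Ta\delta/8$, which locates $Q(y)$. Since
$N(Q)=\lceil T\tau\rceil$, it also yields
$Q=\bar\psi_d/a+O^*\{\delta^2+(\delta/T)^{1/2}\}=\bar\psi_d/a+o(\sigma)$ on $\Ev$.
With \eqref{eq:shift} and $\norm{\bar\psi_0\ind_{\Ev^c}}_2=o(\sigma)$, this proves
the two claims on $Q$.

On $\Ev$, $w_t=\ind(R_t\le Q)$ for all but at most one $t$. Multiplying
\eqref{eq:count} by $D$ removes its leading term, so
$Y=O^*\{(T\delta)^{1/2}+T\delta^2\}=o(T\sigma)$ there. As
$\norm Y\le\sum_t\norm{z_t}$, we also have
$\norm{Y\ind_{\Ev^c}}_2=O^*(T^{1-q\varrho_1/2})=o(T\sigma)$. With
\eqref{eq:shift}, this proves \eqref{eq:lin}.
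\end{proof}

Because $q\varrho_1>1$, any variable bounded by $C\sum_t(1+\norm{x_t})^2$ has
expectation $o(1)$ on $\Ev^c$. We use this without further comment.

\begin{lemma}[The predictable part]\label{lem:pred}
Let $\epsilon\to0$ be deterministic. For $|v|\le\delta$, let $\pi(v)$ be a random
function, bounded by $C$, that on $\Ev$ equals $\ind(v<Q)-\ind(v<0)$ whenever
$|v-Q|>\epsilon\sigma$. Suppose that
$\norm{\bar Z(v)-\sum_tz_tf_t(v)}\le\epsilon\sigma\sum_t(1+\norm{x_t})^2$. Then
$\E\int_{-\delta}^\delta\pi(v)\bar Z(v)\,dv=\Pi+o(T\sigma^2)$.
\end{lemma}

\begin{proof}
Put $Z_0=\sum_tz_tf_t(0)$. It has mean zero, so $\norm{Z_0}_2\le CT\sigma$. By
\eqref{eq:mom} and Assumption~\ref{a:dens}(b),
$\bar Z(v)=Z_0+Tc_iv+\mathcal R(v)$ with
$\norm{\mathcal R(v)}_2=o\{T(\sigma+|v|)\}$ uniformly. On $\Ev$, $\pi(v)=0$ for
$|v|>|Q|+\sigma$. The Cauchy--Schwarz and Markov inequalities therefore give
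\[
 \E\Bigl\|\ind_\Ev\int\pi\mathcal R\Bigr\|
 \le o(T)\int_\R(\sigma+|v|)\min\{1,(\sigma/|v|)^{q/2}\}\,dv=o(T\sigma^2).
\]
On $\Ev$, $\int\pi(v)\,dv=Q+o(\sigma)$ and
$\int v\pi(v)\,dv=Q^2/2+o\{\sigma(|Q|+\sigma)\}$. By Lemma~\ref{lem:count}, the
remaining terms have mean
$\E(Z_0\bar\psi_0)/a+Tc_i\E\bar\psi_0^2/(2a^2)+o(T\sigma^2)=\Pi+o(T\sigma^2)$.
\end{proof}

\subsection{The Mean of the Profiled Score}

\begin{lemma}[Mean of the remainder]\label{lem:mean}
Under Assumptions~\ref{a:samp}--\ref{a:dep}, $\E Y=-b_i+o(1)$.
\end{lemma}

\begin{proof}
Since $q>6+8/\lambda$, we can choose exponents with
\begin{equation}\label{eq:expo}
 1/q<\varrho_1<\varrho_2<\varrho_3,\qquad 2\varrho_3/\lambda<\varrho_4<1/4-3\varrho_3/2 .
\end{equation}
In particular, $\varrho_3<1/6$. Put
\[
 \delta=T^{-1/2+\varrho_1},\qquad h=T^{-1/2-\varrho_2},\qquad J=T^{1/2-\varrho_3},\qquad
 m=\lceil T^{\varrho_4}\rceil .
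\]
Let $K$ be a smooth probability density with compact support in $(0,1)$, and
$K_h=K(\cdot/h)/h$. Integrals in $v$ are over $[-\delta,\delta]$.

\emph{Step 1: smoothing the level.} For $0<h'\le h$, let
\[
 Y_{h'}=\int[\varphi\{N(v)\}-\ind(v<0)]\sum_tz_tK_{h'}(R_t-v)\,dv .
\]
If $K_{h'}(R_t-v)\ne0$, then $R_t>v$ and $N(v)=N_{-t}(v)$. In the $t$th summand,
the bracket can thus be replaced by a bounded function of $(I_s(v,d))_{s\ne t}$.
Assumption~\ref{a:dens}(c), applied for each $t$ and $v$, gives
$\norm{\E Y_h-\E Y_{h'}}\le CT\delta h=o(1)$. As $h'\downarrow0$, $Y_{h'}$
converges almost surely to $\sum_tz_t\{w_t-\ind(R_t\le0)\}\ind(|R_t|\le\delta)$,
which equals $Y$ on $\Ev$. It is dominated by $\sum_t\norm{z_t}$. Hence
$\E Y=\E Y_h+o(1)$.

\emph{Step 2: smoothing the rank.} Fix an integer $j_0$ with
$j_0(\varrho_3-\varrho_2)>1/4$. Let $L$ be a smooth function supported in
$[-1,1]$, with $\int L=1$ and $\int y^jL(y)\,dy=0$ for $1\le j<j_0$. As for the
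kernel quantile estimator of \citet{P79}, define
\[
 \varphi_J(k)=\int L(y)\ind(k<T\tau+Jy)\,dy,
\]
and note that $\varphi(k)=\int_{-1}^0\ind(k<T\tau+y)\,dy$. Let $Y_{h,J}$ be $Y_h$
with $\varphi_J$ in place of $\varphi$. Put $Z(v)=\sum_tz_tK_h(R_t-v)$ and
$\Psi(y)=\int_0^yZ$. Since $N(v)<y$ if and only if $v<Q(y)$, on $\Ev$,
\[
 Y_h=\int_{-1}^0\Psi\{Q(T\tau+y)\}\,dy,\qquad Y_{h,J}=\int L(y)\Psi\{Q(T\tau+Jy)\}\,dy .
\]
For $l\le h$, the error in \eqref{eq:count} is $O^*\{1+(Tl)^{1/2}\}$. So on $\Ev$,
\begin{equation}\label{eq:local}
 N(v)-T\tau=Ta(v-Q)+O^*(J^{1/2})\qquad\text{for }|v-Q|\le2J/(aT).
\end{equation}
By monotonicity, $|N(v)-T\tau|>J+1$ for all other $v$, and
$Q(T\tau+y)=Q+y/(aT)+O^*(J^{1/2}/T)$ for $|y|\le J$.

Next, $\sum_tz_t\ind(v<R_t\le v+l)=O^*\{(Th)^{1/2}\}$ for $l\le h$. Integrating by
parts against the derivatives of $K_h$ gives
$Z^{(j)}(v)=O^*\{h^{-j}(T/h)^{1/2}\}$ for $|v|\le\delta$ and $0\le j<j_0$. The
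case $j=0$ shows that, up to $O^*[\{J/(Th)\}^{1/2}]=o(1)$,
\[
 Y_h=\Psi(Q),\qquad Y_{h,J}=\int L(y)\Psi\{Q+Jy/(aT)\}\,dy .
\]
By Taylor's theorem and the vanishing moments of $L$, the last integral is
$\Psi(Q)+O^*[(Th)^{1/2}\{J/(Th)\}^{j_0}]=\Psi(Q)+o(1)$. Hence
$\E Y=\E Y_{h,J}+o(1)$.

\emph{Step 3: the predictable part.} Let
$\bar X_t(v)=\E\{z_tK_h(R_t-v)\mid\G_t\}$ and $X_t(v)=z_tK_h(R_t-v)-\bar X_t(v)$.
Then $\E\norm{X_t(v)}\le C$ and
$\norm{\bar X_t(v)-z_tf_t(v)}\le C(h+\norm d)(1+\norm{x_t})^2$.
Lemma~\ref{lem:pred} applies with $\pi(v)=\varphi_J\{N(v)\}-\ind(v<0)$ and
$\bar Z=\sum_t\bar X_t$, and this part of $\E Y_{h,J}$ is $\Pi+o(1)$. Since
$\E X_t(v)=0$, it remains to prove that
\begin{equation}\label{eq:goal}
 \sum_t\int\E[X_t(v)\varphi_J\{N(v)\}]\,dv=\Xi+o(1).
\end{equation}

\emph{Step 4: distant periods.} Let $\mathcal N_t=\{s\le T:t\le s<t+m\}$ and
$N^t(v)=N(v)+\sum_{s\in\mathcal N_t}\psi(R_s-v)$. In $N^t$, the indicators of the
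periods in $\mathcal N_t$ are replaced by $\tau$. Thus $\varphi_J\{N^t(v)\}$ is a
$\G_t$-measurable function of $(I_s(v,d))_{s\ge t+m}$ that changes by at most
$C/J$ when one argument is switched. Moreover,
\[
 \E[X_t(v)\varphi_J(N^t)]=\E\bigl[z_tK_h(R_t-v)\{\varphi_J(N^t)-\E(\varphi_J(N^t)\mid\G_t)\}\bigr].
\]
Write $K_h=\int_0^\infty\ind(K_h>y)\,dy$ and apply Assumption~\ref{a:dep}(b) to
each coordinate, after subtracting the value at the origin. The display has norm
at most $Cm^{-\lambda}/J$. Summed over $t$ and integrated over $v$, this is
$O(T^{2\varrho_3-\lambda\varrho_4})=o(1)$.

Put $G_t(v)=-\varphi_J'\{N_{-t}(v)\}=J^{-1}L[\{N_{-t}(v)-T\tau\}/J]$. Since
$|\varphi_J''|\le C/J^2$,
\[
 \varphi_J\{N(v)\}-\varphi_J\{N^t(v)\}=G_t(v)\sum_{s\in\mathcal N_t}\psi(R_s-v)+O(m^2/J^2).
\]
The remainder contributes
$O(T\delta m^2/J^2)=O(T^{2\varrho_4+3\varrho_3-1/2})=o(1)$. The left side of
\eqref{eq:goal} is therefore
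$\sum_t\sum_{s\in\mathcal N_t}(A_{ts}-\bar A_{ts})+o(1)$, where
\begin{align*}
 A_{ts}&=\int\E\{z_tK_h(R_t-v)G_t(v)\psi(R_s-v)\}\,dv,\\
 \bar A_{ts}&=\int\E\{\bar X_t(v)G_t(v)\psi(R_s-v)\}\,dv .
\end{align*}

\emph{Step 5: nearby periods.} Write $\doteq$ for equality up to
$O^*(\delta^2/J+T^{-1}J^{-1/2})$. By \eqref{eq:expo}, $Tm$ such errors sum to
$o(1)$. By \eqref{eq:local},
\begin{equation}\label{eq:G}
 \int G_t(v)\,dv=\frac{1+O^*(J^{-1/2})}{aT}\ \text{ on }\Ev,\qquad
 \int|G_t(v)|\,dv\le\frac{C\delta}J\ \text{ always}.
\end{equation}
Given $\G_s$, the variables $\psi(R_s-v)$, $\psi(R_s)$ and $\psi(u_s)$ fail to
agree with probability at most $C\delta(1+\norm{x_s})$. In $\bar A_{ts}$, we may
thus replace $\bar X_t(v)$ by $z_tf_t(0)$ and $\psi(R_s-v)$ by $\psi(u_s)$ at cost
$O(\delta^2/J)$. Then \eqref{eq:G} gives
\[
 \bar A_{ts}\doteq(aT)^{-1}\E\{z_tf_t(0)\psi(u_s)\}.
\]

Let $s>t$. Then $JG_t(v)\psi(R_s-v)$ is a bounded function of the indicators of
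the periods other than $t$. By Assumption~\ref{a:dens}(c), replacing $K_h(R_t-v)$
by $K_\delta(R_t)$ changes $A_{ts}$ by $O(\delta^2/J)$. Replacing $\psi(R_s-v)$ by
$\psi(R_s)$ then costs $O^*(\delta^2/J)$. Now only $G_t$ depends on $v$, and
\eqref{eq:G} gives
\[
 A_{ts}\doteq(aT)^{-1}\E\{z_tK_\delta(R_t)\psi(R_s)\}.
\]
Here $\Ev^c$ contributes $O^*\{(JT)^{-1}\}$, because $K_\delta\le C/\delta$.

To evaluate the last expectation, put $h_1=T^{-1/4}\ge\delta$. Replace $K_\delta$
by $K_{h_1}$, at cost $O(h_1)$ by Assumption~\ref{a:dens}(c). Then replace
$\psi(R_s)$ by $\psi(u_s)$ and $K_{h_1}(R_t)$ by $K_{h_1}(u_t)$, at costs
$O^*(\norm d)$ and $O(\norm d/h_1)$ by Assumption~\ref{a:dens}(a). The result is
$D\mu_{ts}+O(h_1)$, again by Assumption~\ref{a:dens}(c). All these errors are
$O^*(T^{-1/4})$, so $A_{ts}-\bar A_{ts}\doteq(aT)^{-1}D\chi_{ts}$.

For $s=t$, we have $\psi(R_t-v)=\tau$ wherever $K_h(R_t-v)\ne0$. The same argument
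gives
$A_{tt}\doteq\tau(aT)^{-1}\E\{z_tK_\delta(R_t)\}\doteq\tau(aT)^{-1}Dg_t(0)$, and
these leading terms sum to zero over $t$. The terms of $\Xi$ with $s\ge t+m$
contribute $O(m^{-\lambda})$ by Lemma~\ref{lem:mom}. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

By \eqref{eq:split} and Lemmas~\ref{lem:mom} and~\ref{lem:mean},
\begin{equation}\label{eq:input}
 \norm{b_i}\le CT\sigma^2,\qquad \E Y=-b_i+o(T\sigma^2).
\end{equation}
The rest of the proof uses dependence only through \eqref{eq:mom} and
\eqref{eq:input}, and we give it for general $\sigma$. Put
$r_{nT}=\sigma n^{-1/2}+\sigma^2$, which is $o(\sigma)$.

\emph{Step 1: the averaged score.} By \eqref{eq:model},
Assumption~\ref{a:dens}(a) and $\sum_tDg_t(0)=0$, we have
$T^{-1}\sum_t\E\{z_t\psi(R_t)\}=-\Gamma_id+O(\norm d^2)$. Hence
$\E S_i(d)=-\Gamma_id+b_i/T+o(\sigma^2)$. With \eqref{eq:lin} and independence
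across individuals, $\bar S=n^{-1}\sum_iS_i$ satisfies
\begin{equation}\label{eq:score}
 \norm{\bar S(d)-U_n-\Gamma_nB_n/T+\Gamma_nd}_2=o(r_{nT}),\qquad
 \norm{U_n+\Gamma_nB_n/T}_2=O(r_{nT}).
\end{equation}

\emph{Step 2: convexity.} Let
$\mathbb M_i(d)=\min_\alpha T^{-1}\sum_t\rho_\tau\{R_{it}(d)-\alpha\}$. Since
$\rho_\tau(y)\ge y(\tau-w)$ for $w\in[0,1]$, we have
$\mathbb M_i(d')\ge T^{-1}\sum_tR_{it}(d')\{\tau-w_{it}(d)\}$, with equality at
$d'=d$. So $-\bar S$ is a subgradient of the convex function
$\mathbb M=n^{-1}\sum_i\mathbb M_i$, which $\widehat\beta-\beta_0$ minimises. For
fixed $\theta$, \eqref{eq:score} gives
\[
 \frac{\mathbb M(r_{nT}\theta)-\mathbb M(0)}{r_{nT}^2}
 =-\int_0^1\frac{\theta\trans\bar S(yr_{nT}\theta)}{r_{nT}}\,dy
 =-\theta\trans\frac{U_n+\Gamma_nB_n/T}{r_{nT}}+\frac12\theta\trans\Gamma_n\theta+o_p(1).
\]
Apply the convexity result along subsequences on which $\Gamma_n$ converges. This
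gives $\widehat\beta-\beta_0=\Gamma_n^{-1}U_n+B_n/T+o_p(r_{nT})$.

\emph{Step 3: Gaussian approximation.} If $n\sigma^2=O(1)$, then
$r_{nT}=O(\sigma n^{-1/2})$. The vectors $(T\sigma)^{-1}\sum_tz_{it}\psi(u_{it})$
are independent, centred and bounded in $L^q$. Their average covariance is
$\Lambda_n/(T\sigma^2)$, whose eigenvalues are bounded away from zero. Take a
subsequence on which this matrix, $\Gamma_n$ and $\sqrt nB_n/(T\sigma)$ converge.
Lyapunov's theorem gives a non-degenerate normal limit for
$\sqrt n(\widehat\beta-\beta_0)/\sigma$, and the distribution functions converge
uniformly. Since $\dK$ is invariant under rescaling, \eqref{eq:gauss} follows.
\qed

\subsection{Proof of Proposition~\ref{prop:CW}}

Let $\F_t=\sigma(W_1,\ldots,W_t)$ and $\G_t=\F_{t-1}\vee\sigma(x_t)$, both trivial
for $t\le0$, and let $\epsilon_0=\epsilon_1/\{2(1+M)\}$.
Assumption~\ref{a:samp} is clear. Parts (a) and (c) of Assumption~\ref{a:dens}
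follow from (iv). Part (b) follows from (ii), because
$g_t(v)=\E\{\tx_tf(v\mid x_t)\}$.

Put $\nu_1=\nu/(1+\varsigma)>9$, and let a star denote the replacement of all
innovations up to time $s-k$. Bounded densities and Markov's inequality give
$\Prb(I_s\ne I_s^*)\le Cy+Ck^{-\nu}y^{-\varsigma}$ for $y>0$. With $y=k^{-\nu_1}$,
uniformly in $v\in\R$ and $\norm d\le\epsilon_0$,
\begin{equation}\label{eq:couple}
 \Prb\{I_s(v,d)\ne I_s^*(v,d)\}+\E\norm{x_s-x_s^*}\le Ck^{-\nu_1}.
\end{equation}

\emph{Step 1: Assumption~\ref{a:dep}(a).} For $k\ge1$, let $\Delta(v)$ be a
coordinate of $\E\{\tx_t\ind(u_t\le v)\mid\F_{t-k}\}-\E\{\tx_t\ind(u_t\le v)\}$.
By \eqref{eq:couple}, $\E|\Delta(v)|\le Ck^{-\nu_1}$. On $|v|<\epsilon_1$, its
derivative $\Delta'(v)$ is the same coordinate of
$\E\{\tx_tf_t(v)\mid\F_{t-k}\}-g_t(v)$, which is bounded and Lipschitz. If
$|v_0|\le\epsilon_0$ and $|\Delta'(v_0)|=y$, then $|\Delta'|\ge y/2$ on an interval
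of length $cy$, so $\int_{-\epsilon_1}^{\epsilon_1}|\Delta|\ge cy^3$. Therefore
\[
 \E|\Delta'(v_0)|^9\le C\E|\Delta'(v_0)|^3\le Ck^{-\nu_1}.
\]
The same bound for $\E\{\tx_t\psi(u_t)\mid\F_{t-k}\}$ follows directly from
\eqref{eq:couple}. So we may take $q=9$ and $\theta_k=C(1+k)^{-\nu_1/9}$, which is
summable.

\emph{Step 2: Assumption~\ref{a:dep}(b).} Let $p_\Upsilon$ be the density of
$A\mapsto\E[\ind(R_t\in A)\{\Upsilon-\E(\Upsilon\mid\G_t)\}]$. The term in braces is
a function of $x_t$ and of the other periods' observations. By (iv), $p_\Upsilon$
is Lipschitz with constant $C\sup|\Upsilon|$.

For $k\ge m$, obtain $\Upsilon_k$ from $\Upsilon$ by setting the indicators with
$s<t+k$ to zero. Then $|\Upsilon-\Upsilon_k|\le Ck$, so $p_{\Upsilon-\Upsilon_k}$ is
$Ck$-Lipschitz. If the indicators in $\Upsilon_k$ are recomputed with all
innovations up to time $t$ replaced, they are independent of $\F_t$ and the
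corresponding measure vanishes. By \eqref{eq:couple},
$|\int_Ap_{\Upsilon_k}|\le Ck^{-7}$ for every $A$.

Fix $e\in[-\epsilon_0,\epsilon_0]$. Take nested subintervals containing $e$, of
lengths $\epsilon_0k^{-4}$ for $k=m,2m,4m,\ldots$. The average of $p_\Upsilon$ over
the first is $O(m^{-3})$, because $\Upsilon=\Upsilon_m$. Writing
$p_\Upsilon=p_{\Upsilon-\Upsilon_k}+p_{\Upsilon_k}$ shows that the averages for $k$
and $2k$ differ by at most $C(k\cdot k^{-4}+k^{-7}k^4)=Ck^{-3}$. They converge to
$p_\Upsilon(e)$, so $|p_\Upsilon(e)|\le Cm^{-3}$. Thus $\lambda=3$, and
$9>6+8/3$. \qed

\section{Proofs for Section~\ref{sec:inference}}

\subsection{Proof of Theorem~\ref{thm:spj}}

A superscript $(j)$ marks quantities defined on $\mathcal T_j$.

\emph{Step 1: the halves are balanced.} Since $a_i\ge c$, the quantities
$\gamma_i$, $\Gamma_i$ and $b_i$ are Lipschitz functions of the time averages of
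\[
 g_t(0),\qquad\dot g_t,\qquad\E\{f_t(0)x_tx_t\trans\},\qquad
 \sum_s\E\psi(u_t)\psi(u_s),\qquad\sum_{s\ne t}\mu_{ts}.
\]
These five arrays are bounded, the last two by Lemma~\ref{lem:mom}. On
$\mathcal T_j$, both $t$ and $s$ are restricted to $\mathcal T_j$. For fixed $m$,
only $o(T)$ periods lie within $m$ of the boundary of a block or half-panel. By
Lemma~\ref{lem:mom}, the restriction on $s$ thus changes the averages by $o(1)$.

In case (i), $T_j/T\to1/2$. For any bounded deterministic array $(e_t)$, the sum
$T^{-1}\sum_{t\in\mathcal T_j}e_t$ has mean $(2T)^{-1}\sum_te_t$ and variance
$O(1/k_T)$. In case (ii), stationarity and Lemma~\ref{lem:mom} put each array within
$o(1)$ of a constant for all but $o(T)$ periods. In both cases,
\begin{equation}\label{eq:bal}
 \frac1n\sum_i\bigl\{\norm{\gamma_i^{(j)}-\gamma_i}^2+\norm{\Gamma_i^{(j)}-\Gamma_i}
 +\norm{b_i^{(j)}-b_i}\bigr\}\to_p0 .
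\end{equation}

\emph{Step 2: cancellation.} Assumptions~\ref{a:samp}, \ref{a:dens}
and~\ref{a:dep}(b) pass to subsets of the periods, since deleting periods only
lengthens lags in calendar time. The proof of \eqref{eq:exp} uses
Assumption~\ref{a:dep}(a) only through \eqref{eq:mom}, which holds on subsets. So
\eqref{eq:exp} holds on $\mathcal T_j$ along every deterministic sequence of splits
with $T_j\ge cT$ and $\lambda_{\min}(\Gamma_n^{(j)})\ge c/2$, and hence uniformly
over such splits. Conditioning on the split gives
\[
 \widehat\beta^{(j)}-\beta_0=\frac{(\Gamma_n^{(j)})^{-1}}{nT_j}
 \sum_i\sum_{t\in\mathcal T_j}(x_{it}-\gamma_i^{(j)})\psi(u_{it})
 +\frac{B_n^{(j)}}{T_j}+o_p\{(nT)^{-1/2}\}.
\]
Given the split,
$(nT)^{-1/2}\sum_i(\gamma_i^{(j)}-\gamma_i)\sum_{t\in\mathcal T_j}\psi(u_{it})$ has
second moment at most $Cn^{-1}\sum_i\norm{\gamma_i^{(j)}-\gamma_i}^2$. By
\eqref{eq:bal} and $n/T=O(1)$, all superscripts on the right can be deleted. Hence
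$\sum_j(T_j/T)(\widehat\beta^{(j)}-\beta_0)=\Gamma_n^{-1}U_n+2B_n/T+o_p\{(nT)^{-1/2}\}$.
Subtract this from twice \eqref{eq:exp} and use Step~3 of
Appendix~\ref{app:thm}. \qed

\subsection{Proof of Proposition~\ref{prop:cov}}

Here $\ell=o(\sigma)$ and $r_{nT}=o(\ell)$, so
$\widehat d=\widehat\beta-\beta_0=o_p(\ell)$. By \eqref{eq:score} and convexity,
$\ell^{-2}\{\mathbb M(\ell\theta)-\mathbb M(0)\}=\theta\trans\Gamma_n\theta/2+o_p(1)$
uniformly on compact sets. Each coordinate of a subgradient lies between the
backward and forward difference quotients. Hence
$\bar S(\ell\theta)/\ell=-\Gamma_n\theta+o_p(1)$ uniformly on compact sets, and
$\widehat\Gamma-\Gamma_n\to_p0$.

Let $s_i=T^{-1/2}\sum_tz_{it}\psi(u_{it})$ and $\Delta_i(d)=\sqrt TS_i(d)-s_i$. By
convexity, $\{\Delta_i(d)-\Delta_i(d')\}\trans(d-d')\le0$. For $\norm d\le\ell$,
one of the $2p$ points $d'=\pm2\sqrt p\,\ell\mathbf e_j$ has
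$\Delta_i(d)\trans d'\le-2\ell\norm{\Delta_i(d)}$. For this point,
\[
 \ell\norm{\Delta_i(d)}\le\Delta_i(d)\trans(d-d')\le C\ell\norm{\Delta_i(d')}.
\]
Applying \eqref{eq:lin} at these $2p$ points gives
$n^{-1}\sum_i\norm{\Delta_i(\widehat d)}^2\to_p0$. The $s_i$ are independent and
bounded in $L^4$, so $n^{-1}\sum_is_is_i\trans-\Lambda_n\to_p0$. Thus
$\widehat\Lambda-\Lambda_n\to_p0$. The last claim follows from
Theorem~\ref{thm:spj} and Slutsky's theorem. \qed

\section{Proofs for Section~\ref{sec:dyn}}

\subsection{Proof of Theorem~\ref{thm:dyn}}

Let $\F_t=\sigma(\eta_s:s\le t)$ and $\G_t=\F_{t-1}\vee\sigma(\xi_t)$, so that
$f_t=f_t(\cdot\mid V_t)$. Assumptions~\ref{a:samp} and~\ref{a:dens}(a),(b) follow
from Assumption~\ref{a:dyn} and Kolmogorov's zero--one law.

\emph{Step 1: projections.} For $k<t$, let $V_t^{(k)}$ be computed with an
independent copy of $\eta_k$. Then $\norm{V_t-V_t^{(k)}}_r\le C_r(t-k)^{-\kappa}$ for
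all $r$. Under (G), the $L^1$ norm decays geometrically and all moments are bounded,
so this holds with $\kappa=2$ by interpolation.

Consider $\tx_t\psi(u_t)$, $\tx_tf_t(v)$ and $\tx_t\{f_t(v)-f_t(0)\}/v$ for
$0<|v|\le\epsilon_0$, together with $\tx_tf_t(0)$. Given $\G_t$, each has mean
$\tx_t$ times a bounded Lipschitz function of $V_t$. By Jensen's inequality, its
projection $\mathcal P_k$ has $L^q$ norm at most
$C\norm{(1+\norm{V_t})(V_t-V_t^{(k)})}_q\le C_q(t-k)^{-\kappa}$ for every $q$. The
projection $\mathcal P_t$ is bounded in $L^q$. For $\kappa>1$, this is
Assumption~\ref{a:dep}(a). For $1/2<\kappa<1$, Burkholder's inequality in $k$ and
\[
 \sum_{k\le T}\Bigl\{\sum_{t=\max(k,1)}^T(1+t-k)^{-\kappa}\Bigr\}^2\le CT^{3-2\kappa}
\]
give \eqref{eq:mom} for every $q$, with $H=3/2-\kappa$ and $\omega(v)=Cv$.

\emph{Step 2: indicators.} The event $I_s(v,d)=1$ says that $\varepsilon_s$ lies in
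a half-line determined by the state. For two states $V,V'$ that do not depend on
$\varepsilon_s$, the half-lines are nested. So the conditional probability that the
two indicators differ is
\begin{equation}\label{eq:flip}
 |F_s(v+x\trans d\mid V)-F_s(v+{x'}\trans d\mid V')|\le C\norm{V-V'}.
\end{equation}
Let $\varepsilon_t(e)$ be the value of $\varepsilon_t$ at which $R_t(d)$ is closest
to $e$. It is $\G_t$-measurable and $C$-Lipschitz in $e$, and
$\varepsilon_t(R_t)=\varepsilon_t$. Hence it has bounded moments for
$|e|\le\epsilon_0$. Let $I$ be the vector of indicators of the other periods, and
$I^e$ the same vector when $\varepsilon_t$ is set to $\varepsilon_t(e)$. As
$\varepsilon_t$ is independent of the other shocks, the measures in
Assumptions~\ref{a:dens}(c) and~\ref{a:dep}(b) have the densities
\[
 e\mapsto\E\{\tx_tf_t(e+x_t\trans d)G(I^e)\},\qquad
 e\mapsto\E[f_t(e+x_t\trans d)\{\Upsilon(I^e)-\Upsilon(I)\}].
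\]
Indicators before $t$ do not depend on $e$. By \eqref{eq:flip} and the
Cauchy--Schwarz inequality, the first density is Lipschitz with constant
$C(1+\sum_{t<s\le T}\norm{L_{st}}_2)$, and the second is bounded by
$C\sum_{t+m\le s\le T}\norm{L_{st}}_2$. For $\kappa>1$, this gives
Assumptions~\ref{a:dens}(c) and~\ref{a:dep}(b) with $\lambda=\kappa-1$. Since $q$ is
arbitrary, part (i) follows.

\emph{Step 3: long memory.} Let $1/2<\kappa<1$ and $\Theta=T^{1-\kappa}$, so that
$T\sigma^2=\Theta^2$. By Step~2, the $\mu_{ts}$ exist and, as in
Lemma~\ref{lem:mom}, $\sum_{s>t}\norm{\chi_{ts}}\le C\Theta$. Hence
$\Xi=O(\Theta)=o(\Theta^2)$. It suffices to show that $\E Y=\Pi+o(\Theta^2)$, for
then \eqref{eq:input} holds and Appendix~\ref{app:thm} proves part (ii).

Fix $\varrho_1\in(0,(1-H)/2)$ and take $q>6$ with $q\varrho_1>3$. Let $\bar Q$ be
$Q$ truncated to $[-\delta,\delta]$, and put
\[
 X_t^\circ(v)=z_t\Bigl\{\ind(R_t\le v)-\ind(R_t\le0)-\int_0^vf_t(e+x_t\trans d)\,de\Bigr\}.
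\]
On $\Ev$,
$Y=\sum_tX_t^\circ(\bar Q)+\int_0^{\bar Q}\sum_tz_tf_t(v+x_t\trans d)\,dv+O^*(1)$. By
Lemma~\ref{lem:pred}, the integral has mean $\Pi+o(\Theta^2)$.

Fix $t$ and $\epsilon\in(0,1-\kappa)$. Let a prime denote the replacement of
$\varepsilon_t$ by an independent copy. Then $(\G_t,\bar Q')$ is independent of
$\varepsilon_t$, so $\E X_t^\circ(\bar Q')=0$. The sum $\sum_{s>t}\norm{V_s-V_s'}$
has $L^r$ norm at most $C_r\Theta$ for all $r$. By \eqref{eq:flip} and the
inequalities of Markov and Freedman, outside an event of probability $O(T^{-3})$,
\[
 |N(v)-N'(v)|\le T^\epsilon\Theta\qquad\text{for all }v\in T^{-1}\mathbb Z\cap[-\delta,\delta].
\]
Put $l=4T^\epsilon\Theta/(aT)$, which is $o(\delta)$. On $\Ev$, \eqref{eq:count}
shows that $N>T\tau+T^\epsilon\Theta$ at a grid point in $[Q+l/2,Q+l]$, and that
$N<T\tau-T^\epsilon\Theta$ at a grid point in $[Q-l,Q-l/2]$. Therefore
$|\bar Q-\bar Q'|\le l$ outside an event of probability $O(T^{-3})$. Using the
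independence again,
\[
 \norm{\E X_t^\circ(\bar Q)}\le
 \E\bigl[\norm{z_t}\{\ind(|R_t-\bar Q'|\le l)+Cl\}\bigr]+O^*(T^{-3})\le Cl .
\]
The sum over $t$ is $O(T^\epsilon\Theta)=o(\Theta^2)$. \qed

\subsection{Proof of Corollary~\ref{cor:ar}}

Shifting the regressor by an individual constant leaves $\widehat\beta$ unchanged,
so we may take $V_t=x_t=\sum_{j\ge0}\beta_0^ju_{t-1-j}$ and $\varepsilon_t=u_t$.
Assumption~\ref{a:dyn} holds with (G). We have $a=f(0)$, $\E z_t=0$, $c_i=0$,
$\Gamma_n=f(0)s^2/(1-\beta_0^2)$ and $\Lambda_n=\tau(1-\tau)s^2/(1-\beta_0^2)$. For
$k\ge1$, $\mu_{t,t+k}=0$ and $D\mu_{t,t-k}=f(0)\beta_0^{k-1}\E\rho_\tau(u_t)$. Hence
$\zeta_i\to\E\rho_\tau(u_t)/(1-\beta_0)$, and \eqref{eq:gauss} gives the result. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

This is the third example of Section~\ref{sec:dyn}, with $\xi_t=x_t$. The density of
$u_t$ given $x_t=x$ is $\phi\{q_\tau+u/(1+x)\}/(1+x)$, so
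\[
 a=3\phi(q_\tau)/4,\qquad\gamma=1/3,\qquad\Gamma_n=\phi(q_\tau)/6,\qquad
 c_i=q_\tau\phi(q_\tau)/12 .
\]
The scores $\psi(u_s)=\psi(e_s-q_\tau)$ are independent of the regressors. Thus
$D\mu_{ts}$ is a multiple of $\E\{z_t/(1+x_t)\}=0$, and
$B_n/T=-4q_\tau\E\bar\psi_0^2/\{9\phi(q_\tau)^2\}$.

The autocorrelation $\sum_j\varpi_j\varpi_{j+k}$ is asymptotic to a positive multiple
of $k^{1-2\kappa}$, so it is not summable and $v_\kappa$ exists. For standard normal
variables with correlation $r\to0$, the covariance of their indicators at $q_\tau$ is
$\phi(q_\tau)^2r+O(r^2)$. Hence
$T^{2\kappa-1}\E\bar\psi_0^2\to\phi(q_\tau)^2v_\kappa$.

When $n=T$, $U_n=O_p(\sigma n^{-1/2})=o_p(\sigma^2)$, and
Theorem~\ref{thm:dyn}(ii) gives the first limit. Each half-panel has the same limit
multiplied by $2^{2\kappa-1}$, which gives the second. \qed

\end{document}
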